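\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\I}{\mathbf 1}
\newcommand{\N}{\mathscr N}
\newcommand{\M}{\mathscr M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\def\A{\mathsf A}\def\B{\mathsf B}\def\E{\mathsf E}\def\R{\mathsf R}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{app-lemma}{Lemma}[section]
\newtheorem{app-proposition}[app-lemma]{Proposition}

\begin{document}

\title{Maximal Superadditivity for Entanglement-Assisted Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Petz--R\'enyi information of a quantum channel determines the random-coding exponent of entanglement-assisted communication. Cheng and Berta proved that it can be strictly superadditive, leaving open the size of the effect and the value of the regularization. Here, we determine both for finite-dimensional channels and each fixed order $\alpha\in(0,1)$. Among channels of input dimension at most $d$, the largest gap between the regularized and the one-copy information is $(2+o(1))\log\log d$, and measurement channels achieve it. In particular, the two-copy violation of additivity is unbounded. The upper bound rests on an exact single-letter formula: the regularized information is given by the fixed point of a contraction, defined on one channel use by complex interpolation. It follows that the regularized information is additive for every pair of channels. For the amplitude damping channels and Fourier measurements of Cheng and Berta, the formula becomes a discounted sum over a sequence of one-copy inputs, and no finite block length attains its value.
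\end{abstract}

\maketitle

\section{Introduction}

The capacity of a classical channel is additive, and one channel use suffices to compute it \cite{Sha48}. Quantum channels behave differently. The Holevo information can be strictly superadditive \cite{Has09}, even by an arbitrarily large amount \cite{Wan26}. Two channels of zero quantum capacity can have positive capacity together \cite{SY08}, and no fixed number of uses detects a positive quantum capacity \cite{Cub15}. Each such counterexample raises two further problems: to find how large the multi-copy advantage can be, and to evaluate the regularized quantity that replaces the one-copy formula.

For capacities, preshared entanglement removes both problems. The entanglement-assisted (EA) capacity equals the mutual information of the channel, which is additive \cite{BSST02}. The problems return when one asks how quickly the decoding error decays.

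\section{Quality of communication}

Above capacity, EA communication is governed by the sandwiched R\'enyi information $\widetilde I_\alpha(\N)$, which is additive for $\alpha>1$ \cite{GW15} and also for $\alpha\in[1/2,1)$ \cite{LX26}. Below capacity, the random-coding bound of Cheng and Liu \cite{CL25} involves the Petz--R\'enyi information $I_\alpha(\N)$. Cheng and Berta \cite{CB26} proved that
\begin{align}\label{eq:CB}
I_\alpha(\N^{\otimes2})>2I_\alpha(\N),\qquad 0<\alpha<1,
\end{align}
for amplitude damping channels and a family of Fourier measurements. Their argument perturbs a product input, and the gaps tabulated for their four-dimensional example are of order $10^{-4}$ or less. For the regularization $I_\alpha^\infty$ they obtained the bounds $I_\alpha\le I_\alpha^\infty\le\widetilde I_{1/(2-\alpha)}$.

We strengthen \eqref{eq:CB} to a sharp growth law. The gap $I_\alpha^\infty-I_\alpha$ is at most $2\log\log d+O_\alpha(1)$ in input dimension $d$, and measurement channels reach this bound to leading order. We also replace the bounds on $I_\alpha^\infty$ by an equality.

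The closest related work concerns divergences between two channels. For sandwiched orders above one, Fawzi and Fawzi \cite{FF21} gave a convergent hierarchy for the regularization, and Schmitt and Sutter \cite{SS26} gave an additive one-copy expression with an unbounded reference system. Xu and Fang \cite{XF26} showed that the regularized channel relative entropy is attained either at one copy or at no finite block length. They also gave a two-copy additivity test that covers Petz divergences with a full-rank optimizer. These results do not evaluate $I_\alpha^\infty$ or its largest distance from $I_\alpha$. Our main tool, complex interpolation, has long been used for R\'enyi divergences and multiplicativity problems \cite{DJKR06,Bei13}.

\section{System Model}

Let $\N_{\A\to\B}$ be a finite-dimensional channel with input dimension $d\ge2$. Logarithms are in base two. In an EA code of length $n$ and rate $R$, Alice encodes one of $\lfloor2^{nR}\rfloor$ messages by acting on her share of an entangled state, and sends the result through $\N^{\otimes n}$. Bob measures the output together with his share. We write $\varepsilon^\star(n,R)$ for the infimum of the average error over all such codes.

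Let $V:\A\to\B\otimes\E$ be a minimal Stinespring isometry of $\N$, and let $\N^c(\rho)=\Tr_\B[V\rho V^\dagger]$. By minimality, $\N^c(\rho)>0$ whenever $\rho>0$.

\section{Error exponent and\\ Petz--R\'enyi Information}

Let $\omega_{\R\B}$ be the output of $\N$ on a purification of the input state $\rho$, and let $D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\Tr[\rho^\alpha\sigma^{1-\alpha}]$. For $0<\alpha<1$,
\begin{align}
I_\alpha(\N)&=\max_\rho\min_{\sigma_\B}D_\alpha(\omega_{\R\B}\|\rho_\R\otimes\sigma_\B)\notag\\
&=\max_\rho\frac1{\alpha-1}\log\big\|\Tr_\R[\rho_\R^{1-\alpha}\omega_{\R\B}^\alpha]\big\|_{1/\alpha},\label{eq:Petz}
\end{align}
where the second line is the quantum Sibson identity \cite{HT16}. The random-coding bound \cite{CL25,CB26} reads $\varepsilon^\star(n,R)\le1.5\cdot2^{-E_{\rm r}(nR;\N^{\otimes n})}$, with
\begin{align}\label{eq:Er}
E_{\rm r}(R;\N)=\sup_{1/2\le\alpha<1}\frac{1-\alpha}\alpha\,[I_\alpha(\N)-R].
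\end{align}
The best exponent per use that it provides, $E_{\rm r}^\infty(R;\N)$, is obtained by replacing $I_\alpha$ in \eqref{eq:Er} with
\begin{align}
I_\alpha^\infty(\N)=\lim_{n\to\infty}\frac{I_\alpha(\N^{\otimes n})}n=\sup_n\frac{I_\alpha(\N^{\otimes n})}n .
\end{align}
Our two questions are:
\begin{align}
&\textit{How large can $I_\alpha^\infty(\N)-I_\alpha(\N)$ be?}\tag{Q1}\\
&\textit{Does $I_\alpha^\infty(\N)$ have a single-letter formula?}\tag{Q2}
\end{align}

Throughout, we set
\begin{align}
s=1-\alpha,\quad p=1+s,\quad\beta=\frac1p,\quad\theta=\frac sp=1-\beta.
\end{align}
The input enters \eqref{eq:Petz} both directly and through the state of the environment. We separate these two roles. For unnormalized $\rho\ge0$ and $\rho'>0$, put $\tau=\N^c(\rho')$ and
\begin{align}\label{eq:G}
G(\rho,\rho')=\big\|\Tr_\E[\tau^{-s/2}V\rho^pV^\dagger\tau^{-s/2}]\big\|_{1/\alpha}.
\end{align}
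The norm in \eqref{eq:Petz} equals $G(\rho,\rho)$; see Appendix~\ref{app:def}.

\section{Maximal Superadditivity}

Our main theorem answers (Q1).

\begin{theorem}[Maximal superadditivity]\label{thm:main}
Fix $\alpha\in(0,1)$.

(a) There is a constant $C_\alpha$ such that every channel of input dimension $d\ge2$ satisfies
\begin{align}
I_\alpha^\infty(\N)-I_\alpha(\N)\le2\log\log d+C_\alpha .
\end{align}

(b) There are measurement channels $\M_d$, depending on $\alpha$ and of input dimension at most $d$, such that as $d\to\infty$,
\begin{align}
I_\alpha^\infty(\M_d)-I_\alpha(\M_d)\ge(2-o(1))\log\log d .
\end{align}
\end{theorem}
\noindent Part (a) is proved in Appendix~\ref{app:upper} and part (b) in Appendix~\ref{app:lower}.

The leading constant does not depend on $\alpha$, and the output dimension plays no role. Measurement channels are entanglement-breaking, so this class already exhibits the largest gain to leading order. The effect is unbounded even for two uses.

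\begin{corollary}[Two-copy violation]\label{cor:two}
Fix $\alpha\in(0,1)$. The supremum of $I_\alpha(\N^{\otimes2})-2I_\alpha(\N)$ over channels of input dimension at most $d$ lies between $(2-o(1))\log\log d$ and $4\log\log d+2C_\alpha$. The lower bound holds already for measurement channels.
\end{corollary}
\noindent The proof is at the end of Appendix~\ref{app:lower}.

These statements carry over to the random-coding exponent. The quantity $\frac{1-\alpha}\alpha D_\alpha(\rho\|\sigma)=D_{1-\alpha}(\sigma\|\rho)$ is nonincreasing in $\alpha$, so
$I_{1/2}(\N)-R\le E_{\rm r}(R;\N)\le I_{1/2}(\N)$.
Hence, at each fixed rate $R\ge0$, the supremum of $E_{\rm r}^\infty-E_{\rm r}$ over channels of input dimension at most $d$ is also $(2+o(1))\log\log d$.

The channels in part (b) have a ladder of input sectors, in which neighboring sectors share measurement outcomes. The couplings are spread coherently over $m$ widely separated scales, with $\log d=O(m\log m)$. On one copy, fractional matrix powers suppress the coherence between scales, at a cost of a power of $m$ on each rung. The regularized information does not pay this cost. The mechanism is a relative of the gap between measured and sandwiched R\'enyi divergences \cite{BFT17}.

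\section{Single-Letter Formula}

For norms $\|\cdot\|_{(0)},\|\cdot\|_{(1)}$ on a finite-dimensional complex space and $0<\vartheta<1$, the complex interpolation norm $[\|\cdot\|_{(0)},\|\cdot\|_{(1)}]_\vartheta$ of $x$ is \cite{BL76}
\begin{align}\label{eq:interp}
\inf_{f(\vartheta)=x}\ \sup_{t\in\mathbb R}\|f(it)\|_{(0)}^{1-\vartheta}\ \sup_{t\in\mathbb R}\|f(1+it)\|_{(1)}^{\vartheta}.
\end{align}
Here $f$ is bounded and continuous on $0\le\operatorname{Re}z\le1$ and analytic inside.

A \emph{gauge} is a real function $\Phi$ on the positive semidefinite operators on $\A$ that is positively homogeneous, subadditive, monotone, and strictly positive away from zero. Given a gauge, we define three norms, the first two on maps $\psi:\A\to\B\otimes\E$ and the third on operators on $\A$:
\begin{align}
\|\psi\|_\Phi^2&=\inf_{\rho'>0}\Phi(\rho')\big\|\Tr_\E[\tau^{-\frac12}\psi\psi^\dagger\tau^{-\frac12}]\big\|_\infty,\label{eq:norm1}\\
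\|\cdot\|_{\Phi,s}&=\big[\|\cdot\|_2,\ \|\cdot\|_\Phi\big]_s,\\
|\cdot|_\Phi&=\big[\|\cdot\|_\infty,\ \|V\cdot\|_{\Phi,s}\big]_\beta ,
\end{align}
where again $\tau=\N^c(\rho')$. Finally, let
\begin{align}
(\cT\Phi)(\rho)=|\rho^{1/2}|_\Phi^2 .
\end{align}

\begin{theorem}[Single-letter formula]\label{thm:formula}
For every finite-dimensional channel and $\alpha\in(0,1)$, the iterates $\Phi_k=\cT^k(\Tr)$ are gauges. They decrease to the unique gauge $\Phi_\infty$ fixed by $\cT$, and
\begin{align}\label{eq:formula}
I_\alpha^\infty(\N)=\frac1{\alpha-1}\log\min_{\rho\ge0,\,\Tr\rho=1}\Phi_\infty(\rho).
\end{align}
Using $\Phi_k$ in place of $\Phi_\infty$ lowers the right side by at most $5\theta^k(\log d)/s$. Moreover, for all channels $\N_1,\N_2$,
\begin{align}
I_\alpha^\infty(\N_1\otimes\N_2)=I_\alpha^\infty(\N_1)+I_\alpha^\infty(\N_2).
\end{align}
\end{theorem}
\noindent The proof occupies Appendices~\ref{app:T} and~\ref{app:upper}.

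This answers (Q2): formula \eqref{eq:formula} uses one copy of the channel and matrices of fixed size. It does optimize over analytic functions, so it is not a finite-dimensional program. Finite programs follow from Theorem~\ref{thm:main}(a) applied to $\N^{\otimes n}$:
\begin{align}
0\le I_\alpha^\infty(\N)-\frac{I_\alpha(\N^{\otimes n})}n\le\frac{2\log(n\log d)+C_\alpha}n ,
\end{align}
and each $I_\alpha(\N^{\otimes n})$ reduces to a convex optimization \cite{CB26}.

With enough symmetry, no analytic functions are needed. Call $\N$ \emph{multiplicity-free} if there is a compact group of unitary triples with $VU_\A=(U_\B\otimes U_\E)V$ whose invariant operators on $\A$, and those on $\E$, form commutative algebras.

\begin{theorem}[Discounted formula]\label{thm:chain}
Let $\N$ be multiplicity-free and $\alpha\in(0,1)$. Then
\begin{align}\label{eq:chain}
I_\alpha^\infty(\N)=\sup_{\rho_0,\rho_1,\ldots}(1-\theta)\sum_{j\ge0}\theta^j\,\frac{\log G(\rho_j,\rho_{j+1})}{\alpha-1},
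\end{align}
where the $\rho_j$ are invertible invariant states. For every $n$,
\begin{align}\label{eq:bounded}
0\le nI_\alpha^\infty(\N)-I_\alpha(\N^{\otimes n})\le\frac1s\log\frac{p^p}{s^s}.
\end{align}
The amplitude damping channels with $0<\gamma<1$ and the Fourier measurements of \cite{CB26} are multiplicity-free. For them, the first inequality in \eqref{eq:bounded} is strict for every $n$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:chain}.

Constant sequences in \eqref{eq:chain} give $I_\alpha(\N)$. The superadditivity found in \cite{CB26} therefore reflects the advantage of a nonconstant sequence. For amplitude damping, take $\rho=\operatorname{diag}(t,1-t)$ and $\rho'=\operatorname{diag}(t',1-t')$, and put $\ell=1-\gamma+\gamma t'$. Then
\begin{align}
G(\rho,\rho')^{1/\alpha}={}&\Big(\frac{t^p}{\ell^s}+\frac{\gamma^\alpha(1-t)^p}{(1-t')^s}\Big)^{1/\alpha}\notag\\
&+\Big(\frac{(1-\gamma)(1-t)^p}{\ell^s}\Big)^{1/\alpha},
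\end{align}
so \eqref{eq:chain} is a dynamic program on the unit interval.

\section{Discussion}

At each fixed order $\alpha\in(0,1)$, correlations across channel uses can raise the Petz--R\'enyi information by an unbounded amount, but only by $2\log\log d$ to leading order. After regularization, combining different channels gives no further gain.

Some questions remain. Corollary~\ref{cor:two} places the leading constant for two copies between $2$ and $4$. Our error terms are not uniform in $\alpha$, and we have not treated $\alpha\in(1,2)$. Finally, the results concern the random-coding exponent. We make no claim that this exponent is optimal among all EA codes.

\onecolumngrid
\clearpage
\appendix
\setcounter{secnumdepth}{2}

\section{Definitions and Notation}\label{app:def}

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. The letter $\sigma$ denotes a state on $\B$, and $\tau=\N^c(\rho')$ unless stated otherwise. Powers are taken on supports. For a gauge, $\min\Phi$ is the minimum over states.

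\subsection{The two-input functional}

Regard $V\rho^{1/2}$ as a vector $\psi$ in $\R\B\E$, which purifies $\omega_{\R\B}$. The Schmidt decomposition gives $\omega_{\R\B}^{-s/2}\psi=\omega_\E^{-s/2}\psi$, and $\rho_\R^{s/2}\psi$ corresponds to $V\rho^{p/2}$. Therefore
\[
\Tr_\R[\rho_\R^s\omega_{\R\B}^\alpha]=\Tr_\E[\omega_\E^{-s/2}V\rho^pV^\dagger\omega_\E^{-s/2}].
\]
Thus $G(\rho,\rho)$ is the norm in \eqref{eq:Petz}, and it extends continuously to singular $\rho$. Since $D_\alpha\ge0$ on states, $G(\rho,\rho)\le\Tr\rho$. We write
\begin{align}
q(\N)=\inf_{\rho>0}\frac{G(\rho,\rho)}{\Tr\rho}=2^{-sI_\alpha(\N)}.
\end{align}
H\"older duality gives
\begin{align}\label{eq:Gdual}
G(\rho,\rho')=\max_\sigma\Tr[\rho^pV^\dagger(\sigma^s\otimes\tau^{-s})V].
\end{align}
So $G$ has degree $p$ in $\rho$ and degree $-s$ in $\rho'$, and it is nonincreasing in $\rho'$ because $t^s$ is operator monotone. Ando's theorem \cite{And79} states that $(X,Y)\mapsto\Tr[X^pK^\dagger Y^{1-p}K]$ is jointly convex for $1\le p\le2$. As in the convexity proof of \cite{CB26}, it follows that $G$ is jointly convex. Its total degree is one, so
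\begin{align}\label{eq:subadd}
G\Big(\sum_j\rho_j,\sum_j\rho_j'\Big)\le\sum_jG(\rho_j,\rho_j').
\end{align}
By continuity this holds for convergent series too. By \eqref{eq:G}, $G$ is multiplicative on product inputs of product channels.

\subsection{Interpolation and multiplicativity}

The norm \eqref{eq:interp} is monotone in the endpoint norms and scales with weights $1-\vartheta$ and $\vartheta$. Interpolating a norm with itself returns that norm; this is the three-lines theorem. The dual of an interpolation norm is the interpolation of the dual norms, isometrically \cite[Corollary 4.5.2]{BL76}. For Schatten norms, $[\|\cdot\|_\infty,\|\cdot\|_{2\beta}]_\beta=\|\cdot\|_2$, where $2\beta>1$.

We call norms on spaces $X_1$, $X_2$ and $X_1\otimes X_2$ \emph{multiplicative} if $\|x_1\otimes x_2\|\le\|x_1\|\|x_2\|$ holds for these norms and also for their duals. Testing with norming functionals then gives equality. Schatten norms are multiplicative. Interpolation preserves multiplicativity: take tensor products of analytic functions, for the norms and for their duals. Pulling back along an injective product map also preserves it, because the dual of a pullback is a quotient norm.

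The polar of a gauge is $\Phi^\circ=\{X\ge0:\Tr[X\rho]\le\Phi(\rho)\text{ for all }\rho\ge0\}$. The function $H\mapsto\inf\{\Phi(\rho):\rho\ge0,\ \rho\ge H\}$ is a monotone sublinear extension of $\Phi$ to Hermitian operators. Hence $\Phi$ is continuous, and the Hahn--Banach theorem gives $\Phi(\rho)=\max_{X\in\Phi^\circ}\Tr[X\rho]$.

Gauges $\Phi^{(1)},\Phi^{(2)},\Phi$ on $\A_1,\A_2,\A_1\A_2$ are \emph{multiplicative} if
\begin{align}\label{eq:mult}
\Phi(\rho_1\otimes\rho_2)\le\Phi^{(1)}(\rho_1)\Phi^{(2)}(\rho_2),\qquad X_1\otimes X_2\in\Phi^\circ\quad\text{for all }X_i\in(\Phi^{(i)})^\circ .
\end{align}
Since $(\min\Phi^{(i)})\I\in(\Phi^{(i)})^\circ$, this implies $\min\Phi=\min\Phi^{(1)}\min\Phi^{(2)}$.

It suffices to check the second condition in \eqref{eq:mult} on \emph{generating sets}, meaning sets $\mathcal E_i\subset(\Phi^{(i)})^\circ$ with $\Phi^{(i)}(\rho)=\sup_{X\in\mathcal E_i}\Tr[X\rho]$. Indeed, for $H\ge0$,
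\[
\Tr[(X_1\otimes X_2)H]\le\Phi^{(1)}\big(\Tr_2[(\I\otimes X_2)H]\big)=\sup_{X_1'\in\mathcal E_1}\Tr[(X_1'\otimes X_2)H],
\]
and the same step applies to the second factor.

\section{Properties of the Interpolation Map}\label{app:T}

We first bound the norms that define $\cT$. We then compare $\cT$ with a map built directly from $G$, and deduce that the iterates of $\cT$ are multiplicative. A gauge is \emph{admissible} if $d^{-5}\Tr\le\Phi\le\Tr$.

\begin{app-lemma}[Basic bounds]\label{lem:basic}
For every gauge $\Phi$, $\|\cdot\|_\Phi$ is a norm with dual
\begin{align}\label{eq:dualnorm}
(\|\phi\|_\Phi^*)^2=\inf_{\sigma>0}\ \max_{\Phi(\rho')\le1}\Tr[\phi^\dagger(\sigma^{-1}\otimes\tau)\phi].
\end{align}
The function $\cT\Phi$ is monotone, and $|a|_\Phi^2=\cT\Phi(aa^\dagger)$. If $\Phi$ is admissible, then
\begin{align}\label{eq:apriori}
\|Vx\|_\Phi\le d\|x\|_\infty,\qquad d^{-4s}\|x\|_2\le\|Vx\|_{\Phi,s}\le d\|x\|_\infty,\qquad|a|_\Phi\ge d^{-2}\|a\|_\infty .
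\end{align}
In particular, $\cT\Phi\ge d^{-5}\Tr$.
\end{app-lemma}

\begin{proof}
Rescaling $\rho'$ shows that
\[
2\|\psi\|_\Phi=\inf_{\rho'>0}\Big[\Phi(\rho')+\max_\sigma\|(\sigma^{1/2}\otimes\tau^{-1/2})\psi\|_2^2\Big].
\]
The bracket is jointly convex in $(\psi,\rho')$, so $\|\cdot\|_\Phi$ is convex. It is absolutely homogeneous, and it is definite because $\tau\le(\Tr\rho')\I$.

The quantity $\|\Tr_\E\chi\chi^\dagger\|_\infty^{1/2}$ is the operator norm of $\chi$, viewed as a matrix with row index $\B$. Its dual is the trace norm, so
\[
\|\phi\|_\Phi^*=\max_{\Phi(\rho')\le1}\Tr\sqrt{\Tr_\E[\tau^{1/2}\phi\phi^\dagger\tau^{1/2}]}.
\]
The identity $(\Tr\sqrt Y)^2=\inf_{\sigma>0}\Tr[\sigma^{-1}Y]$ and Sion's minimax theorem \cite{Sio58} give \eqref{eq:dualnorm}.

All three norms are invariant under right multiplication by unitaries. Contractions are averages of unitaries, so right multiplication by a contraction cannot increase them. This gives the two assertions about $\cT\Phi$.

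Now let $\Phi$ be admissible. Let $\Gamma_{\R\B}$, $\Gamma_\B=\N(\I)$ and $\Gamma_\E=\N^c(\I)$ be the marginals of the vector $V$ in $\R\B\E$. The operator $\Tr_\E[\Gamma_\E^{-1/2}VV^\dagger\Gamma_\E^{-1/2}]$ is the partial trace over $\R$ of the support projection of $\Gamma_{\R\B}$, so it is at most $d\I$. The choice $\rho'=\I$ therefore gives $\|Vx\|_\Phi\le d\|x\|_\infty$. A constant analytic function then gives $\|Vx\|_{\Phi,s}\le d\|x\|_\infty$.

If $\Phi(\rho')\le1$, then $\tau\le d^5\Gamma_\E$. Let $\sigma\to\Gamma_\B/d$ in \eqref{eq:dualnorm}, and use $\Gamma_{\R\B}\le d\,\I\otimes\Gamma_\B$ and $\Tr\Gamma_{\R\B}=d$:
\[
(\|Vx\|_\Phi^*)^2\le d^6\|x\|_\infty^2\Tr[\Gamma_\B^{-1}\Gamma_{\R\B}^2]\le d^8\|x\|_2^2 .
\]
Thus $\|Vx\|_{\Phi,s}^*\le d^{4s}\|x\|_2$. Pairing $Vx$ with itself yields $\|Vx\|_{\Phi,s}\ge d^{-4s}\|x\|_2$. Interpolating with the operator norm gives $|a|_\Phi\ge d^{-4\theta}\|a\|_\infty$, and $\theta<1/2$.
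\end{proof}

The next lemma is the origin of the factor $\log d$. Its first step is Cwikel's periodization \cite{Cwi78}.

\begin{app-lemma}[Polynomial families]\label{lem:poly}
There is an integer $L\le C\log d$ with the following property. Let $\vartheta\in\{s,\beta\}$. Suppose that $x$ has interpolation norm \eqref{eq:interp} at most one and that $\|x\|_{(0)},\|x\|_{(1)}\le d^5$. Then there is a Laurent polynomial $g(z)$ in $e^z$ with $g(\vartheta)=x$ and $\sup_t\|g(j+it)\|_{(j)}\le C$ for $j=0,1$. Moreover, with $t_l=2\pi l/L$, every seminorm $\nu$ satisfies
\begin{align}\label{eq:sample}
\sup_t\nu(g(1+it))\le2\max_{1\le l\le L}\nu(g(1+it_l)).
\end{align}
\end{app-lemma}

\begin{proof}
Choose $f$ with $f(\vartheta)=x$ and $\|f(j+it)\|_{(j)}\le2$. (Multiplication by $e^{\lambda(z-\vartheta)}$, with $\lambda$ real, balances the two boundary bounds.) Put
\[
h(z)=e^{(z-\vartheta)^2}\,\frac{e^{z-\vartheta}-1}{z-\vartheta},\qquad\tilde f(z)=\sum_{k\in\mathbb Z}(hf)(z+2\pi ik).
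\]
Then $\tilde f$ is $2\pi i$-periodic, $\tilde f(\vartheta)=x$, and $\|\tilde f(j+it)\|_{(j)}\le C$. In its expansion $\tilde f(z)=\sum_nx_ne^{n(z-\vartheta)}$, the coefficients obey
\[
\|x_n\|_{(0)}\le Ce^{n\vartheta},\qquad\|x_n\|_{(1)}\le Ce^{-n(1-\vartheta)}.
\]
Choose an integer $M\le C\log d$ with $e^{M\min(\vartheta,1-\vartheta)}\ge d^5$ for both values of $\vartheta$. For $k\ge M$, let
\[
r_k=\sum_{n>k}x_n=x-\sum_{n\le k}x_n,\qquad r_k'=\sum_{n<-k}x_n=x-\sum_{n\ge-k}x_n .
\]
The two expressions for each tail give
\[
\|r_k\|_{(1)}\le Ce^{-k(1-\vartheta)},\quad\|r_k\|_{(0)}\le Ce^{k\vartheta},\quad\|r'_k\|_{(0)}\le Ce^{-k\vartheta},\quad\|r'_k\|_{(1)}\le Ce^{k(1-\vartheta)}.
\]
Let $g$ be the average over $M\le k<2M$ of
\[
\sum_{|n|\le k}x_ne^{n(z-\vartheta)}+r_ke^{k(z-\vartheta)}+r_k'e^{-k(z-\vartheta)}.
\]
Clearly $g(\vartheta)=x$. On each boundary line the last two terms have norm at most $C$. The averaged partial sums form a de la Vall\'ee Poussin mean of $\tilde f$, whose kernel has $L^1$ norm at most $3$ \cite{Zyg}. This proves the boundary bounds.

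Finally, $g(1+it)$ is a trigonometric polynomial of degree below $2M$. Bernstein's inequality \cite{Zyg}, applied to each linear functional dominated by $\nu$, bounds $\nu$ of its derivative by $2M\sup_t\nu(g(1+it))$. Every $t$ is within $\pi/L$ of a sample point modulo $2\pi$, so $L=\lceil4\pi M\rceil$ gives \eqref{eq:sample}.
\end{proof}

Define
\begin{align}
\cS\Phi(\rho)=\inf_{\rho''\ge\rho,\ \rho'>0}G(\rho'',\rho')^\beta\Phi(\rho')^\theta=\inf_{\rho''\ge\rho,\ \rho'>0}\big[\beta G(\rho'',\rho')+\theta\Phi(\rho')\big].
\end{align}
The two forms agree by the arithmetic--geometric mean inequality, since the first is invariant under rescaling $\rho'$. By \eqref{eq:subadd}, the second form is subadditive in $\rho$.

\begin{app-proposition}[Comparison]\label{prop:compare}
Let $\Phi$ be admissible.
\begin{enumerate}
\item[(i)] If $\|Vx\|_{\Phi,s}\le1$, there is $\rho'>0$ with $\Phi(\rho')\le L$ and $G((xx^\dagger)^\beta,\rho')\le C$.
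\item[(ii)] $\cT\Phi\le\cS\Phi\le CL^{1+\theta}\,\cT\Phi$.
\end{enumerate}
\end{app-proposition}

\begin{proof}
(i) By \eqref{eq:apriori}, Lemma~\ref{lem:poly} applies to $Vx$ with $\vartheta=s$. Let $g$ be the resulting polynomial. For each $l$, choose $\rho_l'>0$ with $\Phi(\rho_l')=1$ and
\[
\max_\sigma\big\|\big(\sigma^{1/2}\otimes\N^c(\rho_l')^{-1/2}\big)g(1+it_l)\big\|_2\le C.
\]
Put $\rho'=\sum_l\rho'_l$, so that $\Phi(\rho')\le L$. The displayed bound persists when $\rho'_l$ is replaced by $\rho'$, and \eqref{eq:sample} extends it to all $t$. Apply the three-lines theorem to $(\sigma^{z/2}\otimes\tau^{-z/2})g(z)$. It gives $\|(\sigma^{s/2}\otimes\tau^{-s/2})Vx\|_2\le C$ for all $\sigma$, which is the claim by \eqref{eq:Gdual}.

(ii) For the first inequality, fix $\rho''\ge\rho$ and $\rho'>0$. Put $\chi=\tau^{-s/2}V\rho''^{\,p/2}$ and $\xi=\Tr_\E\chi\chi^\dagger$. The function
\[
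f(z)=\big(\xi^{(s-z)/(2\alpha)}\otimes\tau^{z/2}\big)\chi
\]
satisfies $f(s)=V\rho''^{\,p/2}$, $\|f(it)\|_2^2=\Tr\xi^{1/\alpha}$ and $\|f(1+it)\|_\Phi^2\le\Phi(\rho')$. Hence
\[
\|V\rho''^{\,p/2}\|_{\Phi,s}^2\le G(\rho'',\rho')\,\Phi(\rho')^s.
\]
The function $z\mapsto\rho''^{\,pz/2}$ now gives
$\cT\Phi(\rho)\le\cT\Phi(\rho'')\le\|V\rho''^{\,p/2}\|_{\Phi,s}^{2\beta}\le G(\rho'',\rho')^\beta\Phi(\rho')^\theta$.

For the second inequality, let $|a|_\Phi=1$. By \eqref{eq:apriori}, Lemma~\ref{lem:poly} applies to $a$ with $\vartheta=\beta$. Put $x_l=g(1+it_l)$ and $Y=\sum_lx_lx_l^\dagger$. Using \eqref{eq:sample} with the seminorms $x\mapsto\|x^\dagger y\|$, $y\in\A$, we get $g(1+it)g(1+it)^\dagger\le4Y$. Apply the three-lines theorem to $(Y+\varepsilon\I)^{-z/2}g(z)$ and let $\varepsilon\downarrow0$. This gives
\[
aa^\dagger\le CY^\beta=:\rho''.
\]
Apply (i) to each $x_l$, rescaled by a constant, and let $\rho'$ be the sum of the $L$ resulting operators. Then $\Phi(\rho')\le L^2$. Since $\rho''^{\,p}=C^p\sum_lx_lx_l^\dagger$, formula \eqref{eq:Gdual} gives $G(\rho'',\rho')\le CL$. Thus $\cS\Phi(aa^\dagger)\le CL^{\beta+2\theta}=CL^{1+\theta}$.
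\end{proof}

\begin{app-proposition}[Multiplicativity]\label{prop:mult}
For every channel and every $k$, $\Phi_k$ is an admissible gauge. The gauges $\Phi_k$ of $\N_1$, $\N_2$ and $\N_1\otimes\N_2$ are multiplicative.
\end{app-proposition}

\begin{proof}
We use induction on $k$, for all channels at once. The case $k=0$ is clear. Write $\Phi=\Phi_k$ and $\Psi=\cT\Phi$, with the channel determined by the argument.

Product choices of $\rho'$ in \eqref{eq:norm1} and of $\sigma$ in \eqref{eq:dualnorm}, together with \eqref{eq:mult}, show that the norms $\|\cdot\|_\Phi$ are multiplicative. By Appendix~\ref{app:def}, so are the norms $|\cdot|_\Phi$. In particular, $\Psi(\rho_1\otimes\rho_2)=\Psi(\rho_1)\Psi(\rho_2)$.

\emph{$\Psi$ is an admissible gauge.} It is homogeneous, monotone and at least $d^{-5}\Tr$ by Lemma~\ref{lem:basic}. Proposition~\ref{prop:compare} gives $\Psi(\rho)\le G(\rho,\rho)^\beta\Phi(\rho)^\theta\le\Tr\rho$ for $\rho>0$, hence for all $\rho\ge0$. For subadditivity we use the tensor-power trick. Apply Proposition~\ref{prop:compare} to $\N^{\otimes n}$ and use the subadditivity of $\cS\Phi$:
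\[
\Psi(\rho_1+\rho_2)^n\le\sum_{j\in\{1,2\}^n}\cS\Phi(\rho_{j_1}\otimes\cdots\otimes\rho_{j_n})\le C(n\log d)^{1+\theta}\big(\Psi(\rho_1)+\Psi(\rho_2)\big)^n .
\]
Take $n$th roots and let $n\to\infty$.

\emph{The polar condition.} For $i=1,2$, take $\rho_i>0$ on $\A_i$ and $X_i\in\Psi^\circ$ with $\Tr[X_i\rho_i]=\Psi(\rho_i)=1$. By continuity, such $X_i$ form generating sets. The Cauchy--Schwarz inequality gives $|\Tr[\rho_i^{1/2}X_ia]|\le(\Tr[X_iaa^\dagger])^{1/2}\le|a|_\Phi$. The dual norms are multiplicative, so with $\rho=\rho_1\otimes\rho_2$ and $X=X_1\otimes X_2$,
\[
|\Tr[\rho^{1/2}Xa]|^2\le\Psi(aa^\dagger)\qquad\text{for every operator $a$ on }\A_1\A_2.
\]
For $H\ge0$ and $t>0$, take $a=\rho^{1/2}+\frac t2H\rho^{-1/2}$. Then $aa^\dagger=\rho+tH+\frac{t^2}4H\rho^{-1}H$, and subadditivity gives
\[
\Big(1+\frac t2\Tr[XH]\Big)^2\le1+t\Psi(H)+O(t^2).
\]
Letting $t\downarrow0$ shows that $X\in\Psi^\circ$.
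\end{proof}

\section{Single-Letter Formula and Upper Bound}\label{app:upper}

This appendix proves Theorem~\ref{thm:formula} and Theorem~\ref{thm:main}(a).

\subsection{The fixed point}

By construction, $\Phi\le\kappa\Phi'$ implies $\cT\Phi\le\kappa^\theta\cT\Phi'$ for any two gauges. Thus $\cT$ fixes at most one gauge. Applying $\cT^k$ to $\Phi_j\le\Phi_0\le d^5\Phi_j$ gives $\Phi_{k+j}\le\Phi_k\le d^{5\theta^k}\Phi_{k+j}$. The iterates therefore decrease to an admissible gauge $\Phi_\infty$ with
\begin{align}\label{eq:geom}
\Phi_\infty\le\Phi_k\le d^{5\theta^k}\Phi_\infty .
\end{align}
Applying $\cT$ to \eqref{eq:geom} and letting $k\to\infty$ shows that $\cT\Phi_\infty=\Phi_\infty$.

In the rest of the paper, $\Phi=\Phi_\infty$ and $\hat q(\N)=\min\Phi$. By Proposition~\ref{prop:mult} and \eqref{eq:geom},
\begin{align}\label{eq:qmult}
\hat q(\N_1\otimes\N_2)=\hat q(\N_1)\,\hat q(\N_2).
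\end{align}
Proposition~\ref{prop:compare} gives
\begin{align}\label{eq:bellman}
\Phi(\rho)\le G(\rho,\rho')^\beta\Phi(\rho')^\theta .
\end{align}
Taking $\rho'=\rho$ yields $\Phi(\rho)\le G(\rho,\rho)$, and so $\hat q\le q$.

\subsection{Summing a sequence of inputs}

We now construct a good one-copy input. Choose $\Lambda=CL^{1+\theta}$ strictly larger than the factor in Proposition~\ref{prop:compare}(ii). We claim that for every $\rho_1>0$ there is $\tilde\rho\ge\rho_1$ with
\begin{align}\label{eq:stack}
G(\tilde\rho,\tilde\rho)\le\frac{p^p}{s^s}\,\Lambda^p\,\Phi(\rho_1).
\end{align}
Given $\rho_j$, choose $\rho_j''\ge\rho_j$ and $\rho_{j+1}>0$ with $G(\rho_j'',\rho_{j+1})^\beta\Phi(\rho_{j+1})^\theta\le\Lambda\Phi(\rho_j)$. Rescale $\rho_{j+1}$ so that $\Phi(\rho_{j+1})=\theta\Phi(\rho_j)$. Then
\[
G(\rho_j'',\rho_{j+1})\le\Lambda^p\theta^{-s}\Phi(\rho_j).
\]
By \eqref{eq:bellman}, $\Phi(\rho_j'')\le\Lambda\Phi(\rho_j)$, so the series $\tilde\rho=\sum_{j\ge1}\rho_j''$ converges. Its sum dominates both $\rho_1$ and $\sum_{j\ge1}\rho_{j+1}$. Monotonicity of $G$ in its second argument and \eqref{eq:subadd} give
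\[
G(\tilde\rho,\tilde\rho)\le\sum_{j\ge1}G(\rho_j'',\rho_{j+1})\le\frac{\Lambda^p\theta^{-s}}{1-\theta}\Phi(\rho_1),
\]
which is \eqref{eq:stack}.

\subsection{The first input}

The first input of the sequence only needs a large trace, and this saves a power of $L$. Choose $a$ with $|a|_\Phi=1$ and $\|a\|_2^2=1/\hat q$. Take an analytic $f$ with $f(\beta)=a$, $\|f(it)\|_\infty\le C$ and $\|Vf(1+it)\|_{\Phi,s}\le1$. Interpolation of Schatten norms gives
\[
1/\hat q\le C\sup_t\|f(1+it)\|_{2\beta}^{2\beta}.
\]
So for some $x=f(1+it)$, the operator $\rho_0=(xx^\dagger)^\beta$ has $\Tr\rho_0\ge c/\hat q$. Proposition~\ref{prop:compare}(i) supplies $\rho_1>0$ with $G(\rho_0,\rho_1)\le C$ and $\Phi(\rho_1)\le L$. Since $p(1+\theta)+1=2p$, \eqref{eq:stack} supplies $\tilde\rho\ge\rho_1$ with $G(\tilde\rho,\tilde\rho)\le CL^{2p}$. For $\rho=\rho_0+L^{-2}\tilde\rho$ we obtain
\[
G(\rho,\rho)\le G\big(\rho_0,\tfrac12L^{-2}\tilde\rho\big)+G\big(L^{-2}\tilde\rho,\tfrac12L^{-2}\tilde\rho\big)\le CL^{2s}+CL^{2p-2}\le CL^{2s}.
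\]
Dividing by $\Tr\rho\ge c/\hat q$ proves
\begin{align}\label{eq:sandwich}
\hat q(\N)\le q(\N)\le C(\log d)^{2s}\,\hat q(\N).
\end{align}

Apply \eqref{eq:sandwich} to $\N^{\otimes n}$, use \eqref{eq:qmult}, and take $n$th roots. In the limit, $\hat q(\N)=2^{-sI_\alpha^\infty(\N)}$. Together with \eqref{eq:geom} and \eqref{eq:qmult}, this proves Theorem~\ref{thm:formula}. Taking logarithms in \eqref{eq:sandwich} and dividing by $s$ proves Theorem~\ref{thm:main}(a). \qed

\section{Maximal Superadditivity: Graded Measurements}\label{app:lower}

We construct measurements for which $q/\hat q$ nearly saturates \eqref{eq:sandwich}. Fix a depth $J\ge2$. In this appendix, constants may also depend on $J$. For $m\ge2$, set
\[
w=m^{6/(\alpha\theta)},\qquad\Omega=w^m,\qquad Z=\operatorname{diag}(1,w^{-1},\ldots,w^{-(m-1)}).
\]
With $\mathbf e=(1,\ldots,1)^\top\in\mathbb C^m$, put $u=Z^{\beta/2}\mathbf e$ and $v=Z^{s/2}\mathbf e$. Both $\|u\|^2$ and $\|v\|^2$ lie in $[1,2]$.

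\subsection{Powers of graded matrices}

The next lemma bounds a fractional power of a strongly graded matrix by a diagonal matrix. The diagonal consists of Cholesky pivots, that is, ratios of leading principal minors. Such minors also govern the graded limits studied in \cite{AD15}.

\begin{app-lemma}[Loss of coherence]\label{lem:graded}
Let $\zeta\ge0$ be a nonzero operator on $\mathbb C^m$, and let $\vartheta\in\{s,\beta\}$. There is a diagonal $\Pi>0$ with
\[
(Z^{1/2}\zeta Z^{1/2})^\vartheta\le16\,(Z\Pi)^\vartheta,\qquad\Tr\Pi^r\le2\Tr\zeta^r\quad\text{for all }r\ge1/2.
\]
The same statement holds with $Z^{-1}$ in place of $Z$.
\end{app-lemma}

\begin{proof}
Scale so that $\|\zeta\|_\infty=1$, and raise all eigenvalues below $m^{-2}$ to $m^{-2}$. This can only increase the left side of the operator inequality, and it at most doubles $\Tr\zeta^r$.

Write $\zeta=U\Pi U^\dagger$, with $\Pi$ diagonal and $U$ lower triangular with unit diagonal. The singular values of $U\Pi^{1/2}$ lie in $[1/m,1]$, and its eigenvalues are the entries of $\Pi^{1/2}$. Hence $m^{-2}\I\le\Pi\le\I$ and $\|U\|_\infty\le m$. Weyl's majorant theorem \cite[Theorem II.3.6]{Bha97} bounds each positive power sum of the eigenvalue moduli by that of the singular values. It gives $\Tr\Pi^r\le\Tr\zeta^r$.

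For $t>0$, the matrix $U_t=Z^{t/2}UZ^{-t/2}$ satisfies $\|U_t-\I\|_\infty\le m^2w^{-t/2}$. This is at most $1/m$ for $t=1$ and for $t=1-\vartheta$. In particular, $K=U_1^{-1}/2$ is a contraction.

Put $\xi=Z^{1/2}\zeta Z^{1/2}=U_1Z\Pi U_1^\dagger$. Hansen's inequality \cite{Han80} states that $K\xi^\vartheta K^\dagger\le(K\xi K^\dagger)^\vartheta$ for contractions $K$. Thus $\xi^\vartheta\le4U_1(Z\Pi)^\vartheta U_1^\dagger$. Finally,
\[
\|(Z\Pi)^{-\vartheta/2}U_1(Z\Pi)^{\vartheta/2}\|_\infty=\|\Pi^{-\vartheta/2}U_{1-\vartheta}\Pi^{\vartheta/2}\|_\infty\le1+m\cdot\frac1m=2,
\]
which proves the operator inequality. For $Z^{-1}$, reverse the order of the basis and rescale.
\end{proof}

\subsection{The measurement}

Let $A_j=(\mathbb C^m)^{\otimes2j}$ for $0\le j\le J$, and $H_j=(\mathbb C^m)^{\otimes(2j-1)}$ for $1\le j\le J$. On each of these spaces, $Z$ acts on the last tensor factor; on $A_0=\mathbb C$ it is $1$. Define
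\begin{align*}
P_j&:A_j\to H_{j+1},&P_jy&=Z^{1/2}y\otimes v&&(0\le j<J),\\
F_j&:A_j\to H_j,&F_j&=Z^{1/2}(\I_{H_j}\otimes u^\dagger)&&(1\le j\le J),
\end{align*}
and extend these maps by zero to $A'=\bigoplus_jA_j$. For parameters $\epsilon_j,\delta_j\in(0,1/8]$, let
\[
K_{j,\pm}=\frac1{\sqrt2}\big(\sqrt{\epsilon_j}\,P_j\pm\sqrt{\delta_{j+1}}\,F_{j+1}\big)\quad(0\le j<J),\qquad S=\I-\sum_{j,\pm}K_{j,\pm}^\dagger K_{j,\pm}.
\]
The cross terms cancel, so $S$ is block diagonal, and $\frac12\I\le S\le\I$. Let $S_J$ be its block on $A_J$, and let $S_<=S-S_J$.

The measurement $\M$ acts on $\A=\mathbb C^D\otimes A'$. Its effects are $K^\dagger K$, where $K$ runs over
\begin{align}
\I_D\otimes K_{j,\pm}\quad(0\le j<J),\qquad\I_D\otimes S_J^{1/2},\qquad\langle k|\otimes S_<^{1/2}\quad(1\le k\le D).
\end{align}
The minimal isometry is $V=\sum_K|K\rangle_\B\otimes K$, where $\E$ is the direct sum of the ranges of the operators $K$.

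Define $a_J=b_J=1$ and, for $0\le j<J$,
\begin{align}\label{eq:ab}
a_j=m^{-\theta}\epsilon_j^\beta(a_{j+1}/\delta_{j+1})^\theta,\qquad b_j=m\,\epsilon_j^\beta(b_{j+1}/\delta_{j+1})^\theta .
\end{align}
We require
\begin{align}
b_j&\le\epsilon_j^\alpha\Omega^{-2}\quad(0\le j<J),&\Omega b_0&\le b_j\quad(1\le j\le J),\label{eq:cond1}\\
\Omega\delta_j^\alpha&\le\epsilon_j(a_{j+1}/\delta_{j+1})^s\quad(1\le j<J),&\Omega D^{-s}&\le\epsilon_j(a_{j+1}/\delta_{j+1})^s\quad(0\le j<J).\label{eq:cond2}
\end{align}
Choose $\delta_J,\epsilon_{J-1},\delta_{J-1},\ldots,\delta_1,\epsilon_0,1/D$ in this order. Because $\beta>\alpha$, each condition asks only that the last parameter appearing in it be small. Since $1\le m\le\Omega$, each parameter can be taken as $\Omega^{-\kappa}$, with $\kappa\ge1$ depending only on $\alpha$ and $J$ (and $D$ rounded up). Consequently
\begin{align}\label{eq:dim}
\log\dim\A\le Cm\log m .
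\end{align}

\subsection{The one-copy value}

For $\rho\ge0$ on $A_j$ with $j\ge1$, put $T_j(\rho)=\Tr[(\I_{H_j}\otimes uu^\dagger)\rho]+\Omega^{-1}\Tr\rho$. On $A_0$, put $T_0(\rho)=\rho$.

\begin{app-lemma}[One rung]\label{lem:rung}
For $0\le j<J$, every $\rho\ge0$ on $A_j$ and every $\tau>0$ on $H_{j+1}$ satisfy
\[
\Tr[P_j\rho^pP_j^\dagger\tau^{-s}]^\beta\ \Tr[Z^{-1}\tau]^\theta\ge c\,m\,T_j(\rho).
\]
\end{app-lemma}

\begin{proof}
Assume $\rho\neq0$. For $j\ge1$, average $\rho$ and $\tau$ jointly over the unitaries of $H_j$. By Ando's theorem the first trace does not increase, and the other two quantities are unchanged. The resulting maximally mixed factor drops out because $p-s=1$. We may thus assume that $\rho$ acts on $\mathbb C^m$ and $\tau$ on $\mathbb C^m\otimes\mathbb C^m$.

Let $\zeta=Z^{1/2}\rho^pZ^{1/2}=\sum_k\zeta_k|k\rangle\langle k|$, which is a scalar if $j=0$. Put $\tau_k=\langle k|\tau|k\rangle$, an operator on the last factor. Operator convexity of $t^{-s}$ gives $\langle k|\tau^{-s}|k\rangle\ge\tau_k^{-s}$. Apply Lemma~\ref{lem:graded} to $Z^{-1/2}\tau_kZ^{-1/2}$ with $\vartheta=s$, and invert the operator inequality:
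\[
v^\dagger\tau_k^{-s}v\ge\tfrac1{16}\Tr\Pi^{-s}\ge\tfrac1{16}m^p(\Tr\Pi)^{-s}\ge c\,m^p\Tr[Z^{-1}\tau_k]^{-s}.
\]
Multiply by $\zeta_k$, sum over $k$, and use H\"older's inequality. The left side of the claim is then at least $cm\Tr\zeta^\beta$. This settles $j=0$.

For $j\ge1$, Lemma~\ref{lem:graded} with $Z^{-1}$ and $\vartheta=\beta$ gives $\rho=(Z^{-1/2}\zeta Z^{-1/2})^\beta\le16Z^{-\beta}\Pi^\beta$ for another diagonal $\Pi$. Hence $T_j(\rho)\le32\Tr\Pi^\beta\le64\Tr\zeta^\beta$.
\end{proof}

\begin{app-proposition}\label{prop:one}
$q(\M)\ge c\,b_0$.
\end{app-proposition}

\begin{proof}
The Weyl operators on $\mathbb C^D$ and the sign changes of the sectors $A_j$ permute the effects. By convexity, it suffices to consider states $\rho=(\I_D/D)\otimes\bigoplus_j\rho_j$ with all $\rho_j>0$. Write $g=G(\rho,\rho)$ and $T_j=T_j(\rho_j)$. We bound $g$ from below by concentrating $\sigma$ in \eqref{eq:Gdual} on single outcomes.

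We show by downward induction that $g\ge c\,b_jT_j$. The outcome associated with $S_J$ gives
\[
g\ge\Tr[\rho_J^s(\rho_J^{1/2}S_J\rho_J^{1/2})^\alpha]\ge\tfrac12\Tr\rho_J\ge\tfrac16T_J .
\]
For $j<J$, the outcome $(j,+)$ gives $g\ge\frac12\epsilon_j\Tr[P_j\rho_j^pP_j^\dagger\tau_j^{-s}]$, where
\[
\tau_j=\tfrac12\big(\epsilon_jP_j\rho_jP_j^\dagger+\delta_{j+1}F_{j+1}\rho_{j+1}F_{j+1}^\dagger\big).
\]
We have $v^\dagger Z^{-1}v\le\Omega$ and $\Tr\rho_j\le\Omega T_j$. Lemma~\ref{lem:rung} therefore yields
\[
g^\beta\big(\epsilon_j\Omega^2T_j+\delta_{j+1}T_{j+1}\big)^\theta\ge c\,m\,\epsilon_j^\beta T_j .
\]
If the first term in parentheses is the larger one, then $g\ge c\,\epsilon_j^\alpha\Omega^{-2}T_j\ge c\,b_jT_j$ by \eqref{eq:cond1}. Otherwise, insert $T_{j+1}\le Cg/b_{j+1}$ and use \eqref{eq:ab} to reach the same conclusion.

Finally, by \eqref{eq:cond1},
$1=\sum_j\Tr\rho_j\le T_0+\Omega\sum_{j\ge1}T_j\le Cg/b_0$.
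\end{proof}

\subsection{The regularized value}

\begin{app-proposition}\label{prop:reg}
$\hat q(\M)\le C\,m\,a_0$.
\end{app-proposition}

\begin{proof}
For $y\in A'$, put $\varphi(y)=\Phi((\I_D/D)\otimes yy^\dagger)\le\|y\|^2$ and $\psi_y=D^{-p/2}V(\I_D\otimes y\langle0|)$, where $|0\rangle$ is a fixed unit vector of $A'$. If $y(z)$ is a bounded analytic family, use $D^{-pz/2}\I_D\otimes y(z)\langle0|$ in the equation $\Phi=\cT\Phi$. This gives
\begin{align}\label{eq:outer}
\varphi(y(\beta))\le\sup_t\|y(it)\|^{2\theta}\ \sup_t\|\psi_{y(1+it)}\|_{\Phi,s}^{2\beta}.
\end{align}

We bound the last norm by splitting $\psi_y$ according to outcomes. A singular $\rho'$ may be used in \eqref{eq:norm1} when the range of $\psi$ lies in $\B\otimes\operatorname{supp}\tau$, by passing to the limit from $\rho'+\varepsilon\I$.

First let $\psi$ be the part of $\psi_y$ on the $D$ outcomes associated with $S_<$. Then $\|\psi\|_2^2\le D^{-s}\|y\|^2$, and the choice $\rho'=(\I_D/D)\otimes yy^\dagger$ gives $\|\psi\|_\Phi^2\le D^{-s}\|y\|^2$. Hence
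\begin{align}\label{eq:dump}
\|\psi\|_{\Phi,s}^2\le D^{-s}\|y\|^2 .
\end{align}
Next consider a map $\psi=D^{-p/2}|j,\pm\rangle\otimes\I_D\otimes\eta\langle0|$ on the outcome $(j,\pm)$, with $\eta\in H_{j+1}$. It has $\|\psi\|_2^2=D^{-s}\|\eta\|^2$. If $\eta=K_{j,\pm}y$, the same choice of $\rho'$ gives $\|\psi\|_\Phi^2\le D^{1-s}\varphi(y)$. So for a bounded analytic family with $\eta(s)=\eta$ and $\eta(1+it)=K_{j,\pm}y_t$, the powers of $D$ cancel:
\begin{align}\label{eq:inner}
\|\psi\|_{\Phi,s}^2\le\sup_t\|\eta(it)\|^{2\alpha}\ \sup_t\varphi(y_t)^s .
\end{align}

We now prove the following by downward induction on $1\le j\le J$:
\begin{align}\label{eq:claim}
\text{for each $h\in H_j$ there is $y\in A_j$ with $F_jy=Z^{1/2}h$ and $\varphi(y)\le Ca_j\|h\|^2$.}
\end{align}
For $j=J$, take $y=h\otimes u/\|u\|^2$.

Suppose \eqref{eq:claim} holds at level $j+1$, where $0\le j<J$. We first show that every $y\in A_j$ with $\|y\|^2\le\Omega$ and $\mu:=m\|Z^{1/2}y\|^2\ge1$ satisfies
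\begin{align}\label{eq:branch}
\|\psi_y\|_{\Phi,s}^2\le C\mu\,\epsilon_j(a_{j+1}/\delta_{j+1})^s .
\end{align}
For the outcomes $(j,\pm)$, take $\eta(z)=\sqrt{\epsilon_j/2}\,Z^{1/2}y\otimes Z^{z/2}\mathbf e$. Then $\eta(s)=K_{j,\pm}y$ and $\|\eta(it)\|^2=\mu\epsilon_j/2$. Also $\eta(1+it)=Z^{1/2}\eta(it)$, so \eqref{eq:claim} at level $j+1$ supplies $y_t$ with $\varphi(y_t)\le C\mu\epsilon_ja_{j+1}/\delta_{j+1}$. By \eqref{eq:inner}, these two parts obey the bound in \eqref{eq:branch}.

For the outcomes $(j-1,\pm)$, which occur only if $j\ge1$, a constant family in \eqref{eq:inner} gives squared norm at most $C\delta_j^\alpha\Omega$. The remaining part has squared norm at most $D^{-s}\Omega$ by \eqref{eq:dump}. Conditions \eqref{eq:cond2} and the triangle inequality now give \eqref{eq:branch}.

For $j\ge1$ and a unit vector $h\in H_j$, take $y(z)=m^{-1}h\otimes Z^{-z/2}\mathbf e$. Then
\[
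F_jy(\beta)=Z^{1/2}h,\qquad\|y(it)\|^2=\|Z^{1/2}y(1+it)\|^2=1/m,\qquad\|y(1+it)\|^2\le\Omega .
\]
By \eqref{eq:outer} and \eqref{eq:branch} with $\mu=1$, we get $\varphi(y(\beta))\le Cm^{-\theta}\epsilon_j^\beta(a_{j+1}/\delta_{j+1})^\theta=Ca_j$. This completes the induction.

For $j=0$, take the constant family $y(z)=1\in A_0$, for which $\mu=m$. It gives
$\hat q(\M)\le\varphi(1)\le Cm^\beta\epsilon_0^\beta(a_1/\delta_1)^\theta=Cma_0$.
\end{proof}

\subsection{Completion of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:ab}, $b_j/a_j=m^{1+\theta}(b_{j+1}/a_{j+1})^\theta$. Since $(1+\theta)/(1-\theta)=1+2s$, this gives $b_0/a_0=m^{(1+2s)(1-\theta^J)}$. Propositions~\ref{prop:one} and~\ref{prop:reg} imply
\[
I_\alpha^\infty(\M)-I_\alpha(\M)=\frac1s\log\frac{q(\M)}{\hat q(\M)}\ge\Big(2-\frac{3\theta^J}s\Big)\log m-C .
\]
Given $d$, take the largest $m$ for which the right side of \eqref{eq:dim} is at most $\log d$. For fixed $J$, $\log m=(1-o(1))\log\log d$. Hence the supremum of the gap over measurement channels of input dimension at most $d$, divided by $\log\log d$, has lower limit at least $2-3\theta^J/s$. Let $J\to\infty$.
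\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Write $\Delta=I_\alpha^\infty-I_\alpha\ge0$. The two-copy violation equals $2\Delta(\N)-\Delta(\N^{\otimes2})$, so Theorem~\ref{thm:main}(a) gives the upper bound.

Put $\ell=\log\log d$ and $k=\lceil\log\ell\rceil$. By Theorem~\ref{thm:main}(b), some measurement $\M$ of input dimension at most $d^{2^{-k}}$ has $\Delta(\M)\ge(2-o(1))\ell$. The measurements $\M^{(j)}=\M^{\otimes2^j}$, $j\le k$, have input dimension at most $d$, and
\[
\Delta(\M)=\sum_{j=0}^{k-1}2^{-j-1}\big[I_\alpha(\M^{(j)}\otimes\M^{(j)})-2I_\alpha(\M^{(j)})\big]+2^{-k}\Delta(\M^{(k)}).
\]
The last term is $O(1)$ by Theorem~\ref{thm:main}(a). The weights sum to less than one, so one of the brackets is at least $(2-o(1))\ell$.
\end{proof}

\section{Discounted Formula: Amplitude Damping and Fourier Measurements}\label{app:chain}

This appendix proves Theorem~\ref{thm:chain}.

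\subsection{Diagonal reduction}

Let $P_a$ and $Q_e$ be the minimal invariant projections on $\A$ and $\E$. Identify an invariant operator $\sum_ar_aP_a/\Tr P_a$ with the vector $r$. Then $\N^c(r)=\sum_et_e(r)Q_e$, with linear forms $t_e$ that have nonnegative coefficients, and
\[
G(r,r')=\max_\sigma\sum_{a,e}W_{ae}(\sigma)\,r_a^p\,t_e(r')^{-s},\qquad W_{ae}(\sigma)=\frac{\Tr[(\sigma^s\otimes Q_e)VP_aV^\dagger]}{(\Tr P_a)^p}.
\]
Each $W_{ae}$ is nonnegative and concave. By convexity and group averaging, $q(\N)$ is attained at an invariant state. Products of multiplicity-free channels are multiplicity-free, with product projections.

For a gauge $\Psi$ on nonnegative vectors, put $\cS_0\Psi(r)=\inf_{r'>0}G(r,r')^\beta\Psi(r')^\theta$. We claim that
\begin{align}\label{eq:S0}
\cS_0\Psi(r)=\max_{\sigma,u}\sum_aX_ar_a,\qquad X_a=\sum_eW_{ae}(\sigma)^\beta u_{ae}^\theta ,
\end{align}
where $u\ge0$ is subject to $\sum_{a,e}u_{ae}t_e(r')\le\Psi(r')$ for all $r'\ge0$. To see this, use the scalar identity $\beta Wr^pt^{-s}=\sup_{u\ge0}(W^\beta u^\theta r-\theta ut)$ to write
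\[
\beta\,\cS_0\Psi(r)^p=\inf_{\Psi(r')\le1}\ \sup_{\sigma,\,u\ge0}\Big[\sum_aX_ar_a-\theta\sum_{a,e}u_{ae}t_e(r')\Big].
\]
Allowing zero entries in $r'$ does not change the infimum, since one can add a small positive vector and renormalize. The bracket is affine in $r'$ and concave in $(\sigma,u)$. Exchange the optimizations by Sion's theorem, and then optimize the scale of $u$ by the same scalar identity. This proves \eqref{eq:S0}.

By \eqref{eq:S0}, $\cS_0\Psi$ is a gauge, and the vectors $X$ form a generating set for it. Product choices of $r'$ and of $(\sigma,u)$ show that $\cS_0$ preserves multiplicativity of gauges.

\subsection{The formula and the bounded gap}

By \eqref{eq:bellman} and $G(r,r)\le\Tr r$, the iterates $\cS_0^k(\Tr)$ lie between $\Phi$ and $\Tr$. The contraction argument of Appendix~\ref{app:upper} shows that they converge to a fixed point $\Psi$, and these fixed points are multiplicative. The fixed-point equation gives $\Psi(r)\le G(r,r)$, so $\hat q\le\min\Psi\le q$. Applying this to $\N^{\otimes n}$ and taking $n$th roots yields $\min\Psi=\hat q$.

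Since $\log\Psi$ is bounded on states, iterating $\Psi=\cS_0\Psi$ gives
\[
\log\Psi(\rho_0)=\inf_{\rho_1,\rho_2,\ldots}\sum_{j\ge0}\beta\theta^j\log G(\rho_j,\rho_{j+1}).
\]
The series is well defined, because \eqref{eq:bellman} bounds $\log G$ from below on states. This proves \eqref{eq:chain}.

The construction leading to \eqref{eq:stack} applies to $\Psi$ with $\rho_j''=\rho_j$ and any $\Lambda>1$. It gives $q\le(p^p/s^s)\,\hat q$. For $\N^{\otimes n}$, this is \eqref{eq:bounded}.

\subsection{No finite block length suffices}

Suppose that one projection $Q_0$ satisfies $Q_0VP_a\ne0$ for every $a$. We show that $q(\N^{\otimes n})=\hat q(\N)^n$ for some $n$ forces $q(\N)=\hat q(\N)$.

By \eqref{eq:S0} and the minimax theorem, some feasible pair $(\sigma,u)$ for $\Psi$ has $X_a\ge\hat q$ for all $a$. Its $n$th tensor power is feasible for $\N^{\otimes n}$. Denote the corresponding entries by $W_{\mathbf{ae}}$ and $u_{\mathbf{ae}}$, indexed by strings. Let $r$ be an invariant $n$-copy state with $G(r,r)=\hat q^n$, and write $t_{\mathbf e}=t_{\mathbf e}(r)$. If $t_{\mathbf e}=0$, then $W_{\mathbf{ae}}r_{\mathbf a}=0$, so we omit such $\mathbf e$. H\"older's inequality gives
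\[
\hat q^n\le\sum_{\mathbf a,\mathbf e}W_{\mathbf{ae}}^\beta u_{\mathbf{ae}}^\theta r_{\mathbf a}\le\Big(\sum_{\mathbf a,\mathbf e}W_{\mathbf{ae}}r_{\mathbf a}^pt_{\mathbf e}^{-s}\Big)^\beta\Big(\sum_{\mathbf a,\mathbf e}u_{\mathbf{ae}}t_{\mathbf e}\Big)^\theta\le G(r,r)^\beta\Psi(r)^\theta\le\hat q^n .
\]
Equality holds throughout, and both sums in parentheses equal $\hat q^n$. The equality case of H\"older's inequality gives $W_{\mathbf{ae}}r_{\mathbf a}^p=u_{\mathbf{ae}}t_{\mathbf e}^p$. This applies to $\mathbf e=\mathbf 0$, since $t_{\mathbf 0}>0$.

Moreover, $\sigma^{\otimes n}$ attains the maximum in \eqref{eq:Gdual}. It therefore has the same support as the operator inside the norm in \eqref{eq:G}. By the assumption on $Q_0$, it follows that $W_{\mathbf{a0}}>0$ whenever $r_{\mathbf a}>0$.

Set $f(a)=(u_{a0}/W_{a0})^\beta$ if $W_{a0}>0$, and $f(a)=0$ otherwise. The last two paragraphs give $r_{\mathbf a}=t_{\mathbf 0}\prod_if(a_i)$ for every string $\mathbf a$. Thus $r$ is a tensor power, and $q(\N)=\hat q(\N)$.

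It remains to check the two families. For amplitude damping,
\[
V|0\rangle=|00\rangle,\qquad V|1\rangle=\sqrt{1-\gamma}\,|10\rangle+\sqrt\gamma\,|01\rangle .
\]
The Pauli $Z$ operator on all three systems generates a suitable group, and $Q_0=|0\rangle\langle0|$ meets the assumption.

The Fourier measurement of \cite{CB26} has parameters $d\ge3$ and $1/d<\lambda<1$. Put $b=(1-\lambda)/(d-1)$ and $|v_y\rangle=\sqrt\lambda\,|0\rangle+\sqrt b\sum_{j=1}^{d-1}e^{2\pi ijy/d}|j\rangle$. Its isometry is
\[
V=\frac1{\sqrt{d\lambda}}\sum_{y=0}^{d-1}|y\rangle_\B|y\rangle_\E\langle v_y|+\sqrt{1-b/\lambda}\,\sum_{j=1}^{d-1}|\infty\rangle_\B|j'\rangle_\E\langle j| .
\]
The clock operator on $\A$ shifts $y$ and multiplies the vectors $|j'\rangle$ by distinct phases. A second symmetry acts trivially on $\A$, and multiplies $|y\rangle_\B$ and $|y\rangle_\E$ by $e^{2\pi iy/d}$ and $e^{-2\pi iy/d}$. Under the group they generate, $\A$ and $\operatorname{span}\{|j'\rangle\}$ each split into distinct characters, while $\operatorname{span}\{|y\rangle_\E\}$ is irreducible. So the channel is multiplicity-free, and the projection onto the last subspace serves as $Q_0$.

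For both families, Cheng and Berta's inequality \eqref{eq:CB} \cite[Theorems 3 and 4]{CB26} gives $q(\N)>\hat q(\N)$. Hence $I_\alpha(\N^{\otimes n})<nI_\alpha^\infty(\N)$ for every $n$. \qed

\end{document}
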